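# When the Linear Part Helps: Smoothed Regret of Partially Linear Bandits with Coupled Features

Claude

*Autonomous unpublished manuscript*

## Abstract

In a partially linear bandit, the mean reward is $\langle x,\theta\rangle+f(z)$. The known lower bound says that the difficulties of the two components add, but it lets $x$ and $z$ vary independently. We study coupled features $x=Az$ with $z\in[0,1]^q$, where $f$ is a worst-case element of a Matérn-$\nu$ RKHS ball and $\theta$ is drawn once at random. Here the linear component makes the problem polynomially easier. For every $\nu\ge3/2$ and every $A$, the minimax expected regret is $\widetilde\Theta(T^\alpha)$ with
$$\alpha=\frac12+\max_{I\subseteq[q]}\frac{|I|-\operatorname{rank}A_I}{2(2\nu+|I|)},$$
where $A_I$ consists of the columns in $I$. Thus $p\le q$ linear features in general position remove $p$ dimensions from the kernel problem and also raise its smoothness by $p/2$. The threshold $3/2$ is sharp. Below it, we determine the exponent for the hardest coupling of each rank. One algorithm attains all these rates and keeps the optimal worst-case rate for every $\theta$.

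## 1 Introduction

Partially linear contextual bandits combine a linear effect of some features with a nonparametric effect of others. Anonymous (2026) introduced the model and proved the lower bound $\Omega(p\sqrt T+T^{(\nu+q)/(2\nu+q)})$ for $p$ linear features and a Matérn-$\nu$ kernel on $[0,1]^q$. That bound uses a product action set, on which the regret splits into two separate terms.

Often the two blocks cannot be chosen separately. If $z$ lists the doses in a treatment, then total dose and cost are linear functions of $z$. The coefficient $\theta$ then decides which part of $f$ the agent needs to learn. An adversary who knows $\theta$ can put the difficult part of $f$ there, but one who does not must spread a fixed norm budget over many places. We therefore ask:

*when the linear features are tied to the nonlinear ones, can a typical linear component reduce the cost of learning $f$, and how does the reduction depend on the coupling?*

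**Contributions.**

- **An exact exponent for every coupling.** For $\nu\ge3/2$, the formula in the abstract gives the optimal rate. It depends on the ranks of all column subsets of $A$, so two couplings of equal rank can have different rates.
- **Rough kernels.** For every $\nu>0$, the hardest coupling of rank $r\ge1$ has the rate of a Matérn-$\nu$ bandit in dimension $\max\{q-r,\ q-\nu r,\ (3-2\nu)/4\}$.
- **Algorithmic design.** `TiltElim` refines a region only if that region could remain competitive under a large set of changes to $\theta$. It thereby skips searches that rarely matter.
- **Regret lower bound.** The matching lower bounds hold even if the agent is told $\theta$.

## 2 Related Works

**Kernelized Bandits.** The worst-case Matérn rate is $\widetilde\Theta(T^{(\nu+q)/(2\nu+q)})$ (Scarlett et al., 2017; Liu et al., 2021). Ma & Scarlett (2026) give recent refinements. Singh (2021) showed that Sobolev and Besov balls have the same worst-case rates as the Hölder balls into which they embed. This equivalence fails once $\theta$ is random (Remark 2).

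**Beyond the Worst Case.** Instance-dependent bounds count near-optimal regions at a resolution set by worst-case smoothness (Auer et al., 2007; Bubeck et al., 2011; Shekhar & Javidi, 2022). Our rates require stopping at a coarser resolution. Bayesian bounds of order $\widetilde O(\sqrt T)$ assume that the entire reward function is a sufficiently smooth Gaussian process (Scarlett, 2018; Iwazaki, 2025). We randomize only $p$ numbers, and $p=1$ already changes the exponent. The criterion is that of smoothed analysis (Spielman & Teng, 2004), which has been applied to bandit contexts (Kannan et al., 2018) and to continuous optimization (Cortild & Cartis, 2026). Bing & Wang (2026) study regression with linear and kernel components on a shared input.

**Random Linear Objectives.** That a random linear term isolates an optimum is a familiar principle (Beier & Vöcking, 2006). We prove two quantitative versions. The first uses the change of variables of Minty (1962). The second uses the log-Laplace argument of Klartag (2006) and was suggested by the cap-volume duality of Arya et al. (2022). Our bound on the probability that a cube is near-optimal follows the idea of the Alexandrov–Bakelman–Pucci estimate (Gilbarg & Trudinger, 2001).

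## 3 Partially Linear Bandits with Coupled Features

### 3.1 Notations and definitions

We write $|\cdot|$ for the Euclidean norm or cardinality, and $\operatorname{vol}$ for Lebesgue measure, with $\operatorname{vol}(\mathbb R^0)=1$. For $J\subseteq[p]$, we identify $\mathbb R^J$ with the vectors in $\mathbb R^p$ supported on $J$. Constants in $\lesssim$, $O$ and $\Omega$ may depend on $p,q,A,R,R_f$ and the kernel, but not on $T$, $f$ or $\theta$. A tilde hides powers of $\log T$.

### 3.2 Problem Setting

Fix a known matrix $A\in\mathbb R^{p\times q}$ of rank $r$. The actions are the points $z\in\mathcal Z=[0,1]^q$, with contexts $(Az,z)$. Playing $z_t$ yields $h(z_t)+\xi_t$, where
$$h(z)=\langle Az,\theta\rangle+f(z).$$
Let $\Delta(z)=\max_{\mathcal Z}h-h(z)$ and $\mathrm{Reg}_T(\theta,f)=\mathbb E\sum_{t\le T}\Delta(z_t)$. A point is *$\epsilon$-optimal* if $\Delta(z)\le\epsilon$.

**Assumption 1 (Smoothness).** $\|f\|_{\mathcal H_k}\le R_f$, where $k$ is a Matérn kernel with parameter $\nu>0$.

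**Assumption 2 (Noise).** Each $\xi_t$ is conditionally $R$-sub-Gaussian.

The *smoothed minimax regret* is
$$\mathfrak R_T(A)=\inf_{\text{policy}}\ \sup_{\|f\|_{\mathcal H_k}\le R_f}\ \mathbb E_{\theta\sim\mathrm{Unif}[-1,1]^p}\,\mathrm{Reg}_T(\theta,f).$$
The scale of $\theta$ can be absorbed into $A$. Since regret is nonnegative, our upper bounds extend to any bounded density on $[-1,1]^p$.

We express rates through $\alpha(\kappa)=(1+\kappa)/(2+\kappa)$ and
$$\kappa(A)=\max_{I\subseteq[q]}\frac{|I|-\operatorname{rank}A_I}{\nu+\frac12\operatorname{rank}A_I},\qquad \kappa_r=\max\Big\{\frac{q-r}{\nu},\ \frac q\nu-r,\ \frac3{4\nu}-\frac12\Big\}.$$
The exponent in the abstract is $\alpha(\kappa(A))$. The worst-case exponent is $\alpha(q/\nu)$.

## 4 Main Results

### 4.1 The TiltElim algorithm

Divide the rewards by a known constant so that $\Delta\le1$. The algorithm works in phases of precision $\epsilon=1,\frac12,\frac14,\dots$ and keeps nested active sets $S_\epsilon$. It takes a parameter $\kappa$ and sets
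$$\epsilon_*=T^{-1/(2+\kappa)},\qquad \epsilon_0=T^{-\nu/(2\nu+q)}.$$

**Algorithm 1** `TiltElim`

Set $S_1=\mathcal Z$. For $\epsilon=1,\frac12,\dots$, until $T$ rounds have been played:

1. Build a dyadic tree with root $\mathcal Z$, dropping cubes that miss $S_\epsilon$. Split a remaining cube $Q$ of side $w$ if both of the following hold, and otherwise make it a leaf:
   - $C_0w^\nu>c_0\epsilon$;
   - $\epsilon\ge\epsilon_0$, or $\operatorname{vol}(E_Q)\ge\tau:=\epsilon\epsilon_*w^{-2\nu}$, with $E_Q$ given by (2).
2. For each leaf $Q$, sample in $Q\cap S_\epsilon$ and form an estimate $\hat h$ there.
3. Set $S_{\epsilon/2}=\{z\in S_\epsilon:\hat h(z)\ge\max_{S_\epsilon}\hat h-3\epsilon/8\}$.

Here $C_0$ is the constant in (3), and $c_0$ is defined next. Cubes are closed. On shared boundaries we use the largest estimate, which keeps the active sets compact.

**Reward estimation.** Let $n=\lceil\nu+q/2\rceil$, let $b$ be the dimension of the space of polynomials of degree at most $n$, and put $c_0=1/(32(b+1))$. Choose a basis for the restrictions of these polynomials to $Q\cap S_\epsilon$. Then choose interpolation nodes in that set maximizing the absolute determinant of the evaluation matrix, as for a barycentric spanner (Awerbuch & Kleinberg, 2004).

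Play each node $O(\epsilon^{-2}\log T)$ times, so that its empirical mean is accurate to $\epsilon/(32b)$ with probability at least $1-T^{-2}$. Let $\hat h$ interpolate these means.

**Uncertainty modeling.** For each $I\subseteq[q]$, fix a set $J(I)\subseteq[p]$ indexing a basis of the rows of $A_I$. Choose an integer $K\ge1$ such that, for all $I$ and all nonzero $\eta\in\mathbb R^{J(I)}$,
$$K\max_{j\in I}|\langle\eta,Ae_j\rangle|\ge(1+\sqrt q\,\|A\|)\,|\eta|.\tag{1}$$
The *type* of a cube of side $w$ is the set $I$ of coordinates in which it lies inside $[Kw,1-Kw]$.

Let $G(z)$ be the smallest phase value $\epsilon'\ge\epsilon$ with $z\in S_{\epsilon'}$. It serves as an estimate of $\Delta(z)$. For a cube $Q$ of type $I$, define
$$E_Q=\Big\{\eta\in[-2,2]^{J(I)}:\ \text{for some }z'\in Q,\ \ \langle\eta,A(z-z')\rangle\le2G(z)\ \text{ for all }z\in\mathcal Z\Big\}.\tag{2}$$
These are the changes to $\theta$ under which $Q$ might still be near-optimal, given the data. The set does not involve the unknown $\theta$.

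### 4.2 Regret Upper Bound

**Theorem 1 (Regret upper bound).** *Run `TiltElim` with $\kappa=\kappa(A)$ if $\nu\ge3/2$, and with $\kappa=\kappa_r$ otherwise. Under Assumptions 1 and 2,*
$$\mathbb E_\theta\,\mathrm{Reg}_T(\theta,f)=\widetilde O\big(T^{\alpha(\kappa)}\big),\qquad \sup_{\theta\in[-1,1]^p}\mathrm{Reg}_T(\theta,f)=\widetilde O\big(T^{(\nu+q)/(2\nu+q)}\big).$$

*Proof.* See Appendix B. □

**Remark 1 (The gain in smoothness).** If every $r$ columns of $A$ are independent, then $\kappa(A)=(q-r)/(\nu+r/2)$. This is the value for a Matérn-$(\nu+r/2)$ bandit in dimension $q-r$. To see why, recall that restricting a Sobolev function to a worst-case slice of codimension $r$ loses $r/2$ derivatives, whereas almost every slice loses none. A random $\theta$ sends the agent to a random slice.

**Discussion of Theorem 1.** The norm bound allows only $O(w^{2\nu}/\epsilon^2)$ cubes of side $w$ to hide a bump of height $\epsilon$. The splitting rule leaves any given one of them active and unrefined with probability at most $\tau$. A phase therefore fails with probability $\widetilde O(\epsilon_*/\epsilon)$, and a failure costs at most $T\epsilon$.

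The harder step is to show that few cubes are split. Where $f$ is strongly curved, the Sobolev norm limits their number. Where $f$ is nearly affine, we use a second-moment isolation inequality that requires no smoothness.

### 4.3 Regret Lower Bound

**Theorem 2 (Regret lower bound).** *Let the noise be $\mathcal N(0,R^2)$ and let $\nu>0$. The following hold for all large $T$, even for policies that are given $\theta$.*

1. *For every $A$, $\mathfrak R_T(A)=\Omega(T^{\alpha(\kappa(A))})$.*
2. *If $A$ has rank $r\ge1$ and exactly $r$ nonzero columns, then $\mathfrak R_T(A)=\Omega(T^{\alpha(\kappa_r)})$.*

*Proof.* See Appendix C. □

**Discussion of Theorem 2.** The adversary can tilt $f$ so that the optimum lies on a face of its choice, which explains the maximum over $I$. On that face it hides one bump in each slice that $\theta$ might select.

Together, the theorems give $\mathfrak R_T(A)=\widetilde\Theta(T^{\alpha(\kappa(A))})$ for every $A$ when $\nu\ge3/2$. Since $\kappa(A)\le\kappa_r$, they also show that $\alpha(\kappa_r)$ is the largest exponent among couplings of rank $r$, for every $\nu$. For injective $A$, regret $\widetilde O(\sqrt T)$ is attainable exactly when $\nu\ge3/2$. The formula $\alpha(\kappa(A))$ therefore cannot extend below that threshold.

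**Remark 2 (Hölder smoothness is not enough).** In a Hölder-$\nu$ ball, disjoint bumps do not share a norm budget. The first condition in (9) then becomes $H\lesssim w^\nu$, and taking $I=[q]$ gives the lower-bound exponent $\alpha((q-r)/\nu)$. For $\nu\ge3/2$ and $A$ in general position with $0<r<q$, this is strictly larger than the exponent in Theorem 1. No analysis that uses only the Hölder norm of $f$ can reach our rate.

## 5 Numerical Examples

The table evaluates the exponent for the Matérn-$3/2$ kernel with $q=4$. These values come from the theorems, and we report no simulations.

| Linear features | Maximizing set $I$ | Exponent |
|---|---|---|
| none | $\{1,2,3,4\}$ | $11/14$ |
| $z_1$ | $\{2,3,4\}$ | $3/4$ |
| $z_1+z_2+z_3+z_4$ | $\{1,2,3,4\}$ | $5/7$ |
| $(z_1+z_2+z_3,\ z_4)$ | $\{1,2,3\}$ | $2/3$ |
| two in general position | $\{1,2,3,4\}$ | $9/14$ |
| $z$ | any | $1/2$ |

## 6 Conclusion

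With coupled features, a typical linear component lowers the regret exponent of a partially linear bandit. For $\nu\ge3/2$, the linear dependencies among the columns of $A$ determine the reduction exactly. For $\nu<3/2$, our bounds match for the couplings in Theorem 2(2), and the exponent for general $A$ remains open. We have not optimized constants or running time.

## Appendix A Auxiliary Lemmas

### A.1 Local approximation

We use two standard facts. First, $\mathcal H_k$ is the Sobolev space of order $s=\nu+q/2$ on $\mathbb R^q$, with an equivalent norm. Second, in a sufficiently smooth, compactly supported wavelet basis (Meyer, 1992),
$$f(z)=\sum_{W=1,\frac12,\dots}W^\nu\sum_{\psi}\sum_{\ell\in\mathbb Z^q}c_{W,\psi,\ell}\,\psi(z/W-\ell),\qquad\sum c_{W,\psi,\ell}^2\lesssim\|f\|_{\mathcal H_k}^2,$$
where $\psi$ ranges over a fixed finite set.

Let $Q^+$ be the concentric $(2K+1)$-fold enlargement of $Q$. Let $D_j(Q)$ be the uniform distance on $Q^+$ from $f$ to the polynomials of degree at most $j$.

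**Lemma 1.** *Let $j\in\{1,n\}$, $d=|I|$, $P\ge2$ and $0<\sigma\le\min\{\nu,\ j+1-d/P\}$. Summing over cubes of type $I$ and side $w$,*
$$\Big(\sum_QD_j(Q)^P\Big)^{1/P}\lesssim w^\sigma\log(2/w).$$
*The logarithm can be dropped if $\sigma<j+1-d/P$.*

*Proof.* Let $c_{W,Q}$ be the largest absolute coefficient of a level-$W$ wavelet whose support meets $Q^+$. Supports within a level have bounded overlap. Approximate level $W$ by zero if $W\le w$, and by a Taylor polynomial otherwise. This gives
$$D_j(Q)\lesssim\sum_WW^\nu\min(1,w/W)^{j+1}c_{W,Q}.$$
Each wavelet meets $Q^+$ for $O((1+W/w)^d)$ cubes of type $I$. Since $P\ge2$, we get $\|c_{W,\cdot}\|_{\ell^P}\lesssim(1+W/w)^{d/P}$. By the triangle inequality,
$$\|D_j\|_{\ell^P}\lesssim\sum_{W\le w}W^\nu+w^\sigma\sum_{w<W\le1}(w/W)^{j+1-d/P-\sigma}.\qquad\square$$

Taking $j=n$, $P=2$ and $\sigma=\nu$, and summing over types, gives a constant $C_0$ with
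$$\sum_{Q\text{ of side }w}D_n(Q)^2\le C_0^2w^{2\nu}.\tag{3}$$

### A.2 Isolation

Let $F:\mathcal Z\to\mathbb R$ and $x:\mathcal Z\to\mathbb R^i$ be continuous, with $|x|\lesssim1$. Put $g(\vartheta)=\max_z\{F(z)+\langle\vartheta,x(z)\rangle\}$. Partition $\mathbb R^i$ into grid cells $U$ of side $w\le1$. Let $\Theta_U$ be the set of $\vartheta$ that have a *witness* $z$, meaning that $x(z)\in U$ and $F(z)+\langle\vartheta,x(z)\rangle\ge g(\vartheta)-\epsilon$.

**Lemma 2.** *Uniformly in $F$:*

1. $\sum_U\operatorname{vol}(\Theta_U\cap[-1,1]^i)\lesssim(1+\sqrt\epsilon/w)^i$.
2. *For every cube $B$ of side $O(\epsilon/w)$,* $\ \sum_U\operatorname{vol}(\Theta_U\cap B)^2\lesssim(\epsilon/w)^i\operatorname{vol}(B)$.

*Proof.* (1) Let $\Gamma=\bigcup_UU\times(\Theta_U\cap[-1,1]^i)$. Take $(u,\vartheta),(u',\vartheta')\in\Gamma$ with $u+\vartheta=u'+\vartheta'$ and witnesses $z,z'$. Adding their near-optimality inequalities gives
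$$-2\epsilon\le\langle\vartheta-\vartheta',x(z)-x(z')\rangle\le-|u-u'|^2+2\sqrt i\,w|u-u'|.$$
Hence $|u-u'|\lesssim w+\sqrt\epsilon$. The map $(u,\vartheta)\mapsto(u,u+\vartheta)$ preserves volume, and $u+\vartheta$ is bounded on $\Gamma$. So $\operatorname{vol}\Gamma\lesssim(w+\sqrt\epsilon)^i$. Divide by $w^i$.

(2) For $u\in\mathbb R^i$, let $\pi_u$ be the probability density on $B$ proportional to $\exp((\langle u,\vartheta\rangle-g(\vartheta))/\epsilon)$. Suppose that $u\in U$ and that $\vartheta\in\Theta_U\cap B$ has witness $z$. For all $\vartheta'\in B$,
$$g(\vartheta')\ge g(\vartheta)-\epsilon+\langle\vartheta'-\vartheta,x(z)\rangle\ge g(\vartheta)+\langle\vartheta'-\vartheta,u\rangle-O(\epsilon).$$
Thus $\pi_u(\vartheta)\gtrsim\sup\pi_u$, and so $\operatorname{vol}(\Theta_U\cap B)\lesssim1/\sup\pi_u$.

The entropy of $\pi_u$ is at least $-\log\sup\pi_u$, and at most that of a Gaussian with the same covariance. Therefore $\operatorname{vol}(\Theta_U\cap B)^2\lesssim\det\operatorname{Cov}(\pi_u)$.

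The map sending $u$ to the mean of $\pi_u$ is the gradient of a strictly convex function, so it is injective. Its Jacobian matrix is $\operatorname{Cov}(\pi_u)/\epsilon$, and its image lies in $B$. Consequently
$$w^i\sum_U\operatorname{vol}(\Theta_U\cap B)^2\lesssim\int\det\operatorname{Cov}(\pi_u)\,du\le\epsilon^i\operatorname{vol}(B).\qquad\square$$

### A.3 Curvature confines the coefficient

**Lemma 3.** *Let $Q$ have type $I$ and side $w$, and contain an $\epsilon$-optimal point $z_Q$. Suppose that $\eta\in\mathbb R^{J(I)}$ and $z'\in Q$ satisfy*
$$\langle\eta,A(z-z')\rangle\le8\Delta(z)+2\epsilon\quad\text{for all }z\in\mathcal Z.$$
*Then $|\eta|\lesssim(\epsilon+D_1(Q))/w$.*

*Proof.* For $j\in I$, both points $z_\pm=z_Q\pm Kwe_j$ lie in $\mathcal Z\cap Q^+$. Affine functions have zero second differences, so $\Delta(z_+)+\Delta(z_-)\le2\epsilon+4D_1(Q)$. Both terms on the left are nonnegative. By (1), some $j$ and some sign give $\langle\eta,A(z_\pm-z')\rangle\ge w|\eta|$. □

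## Appendix B Proof of Theorem 1

### B.1 Regret decomposition

Call phase $\epsilon$ *sound* if it is reached and
$$\{\Delta\le\epsilon'/2\}\subseteq S_{\epsilon'}\subseteq\{\Delta\le\epsilon'\}\quad\text{for all phases }\epsilon'\ge\epsilon.$$
The first phase is sound. In a sound phase,
$$\max(\Delta,\epsilon)\le G\le\max(4\Delta,\epsilon).\tag{4}$$
Call a cube *bad* if $D_n(Q)>c_0\epsilon$.

With probability at least $1-1/T$, all empirical means have their stated accuracy. By Cramer's rule, the Lagrange functions of the chosen nodes are bounded by one on $Q\cap S_\epsilon$. On a leaf that is not bad, this gives
$$|\hat h-h|\le(b+1)D_n(Q)+\epsilon/32\le\epsilon/16.$$
If a sound phase has no bad leaf, its estimated gaps are therefore accurate to $\epsilon/8$, and the next phase is sound if it is reached. Every round during or after a sound phase $\epsilon$ costs at most $\epsilon$, since the active sets are nested.

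Let $\mathcal L_\epsilon$ count the leaves, and let $\mathcal B_\epsilon$ indicate that some leaf is bad. Set both to zero unless the phase is sound. For any $\bar\epsilon>0$,
$$\mathrm{Reg}_T\lesssim1+T\bar\epsilon+\sum_{\epsilon>\bar\epsilon}\mathbb E\Big[\frac{\mathcal L_\epsilon\log T}{\epsilon}+T\epsilon\,\mathcal B_\epsilon\Big].\tag{5}$$

All cubes in the tree have $w\gtrsim\epsilon^{1/\nu}$, so $\mathcal L_\epsilon\lesssim\epsilon^{-q/\nu}$. By (3), no leaf is bad when $\epsilon\ge\epsilon_0$. Taking $\bar\epsilon=\epsilon_0$ proves the bound for every $\theta$.

From now on, $\bar\epsilon=\epsilon_*$, $\epsilon>\epsilon_*$, and expectations include $\theta$. There are $O(\log T)$ values of each of $\epsilon$ and $w$.

### B.2 Bad leaves are rare

Let $\mathcal T_Q$ be the set of $\theta\in[-1,1]^p$ for which $Q$ contains an $\epsilon$-optimal point. Let $J=J(I)$, where $I$ is the type of $Q$. If $z'\in Q$ is $\epsilon$-optimal for $\theta+\eta$, then
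$$\langle\eta,A(z-z')\rangle\le\Delta(z)+\epsilon\quad\text{for all }z,\tag{6}$$
where $\Delta$ is the gap under $\theta$. By (4), in a sound phase $E_Q$ contains every $\eta\in\mathbb R^J$ with $\theta+\eta\in\mathcal T_Q$.

Suppose that a bad cube $Q$ is a leaf in a sound phase. By (3), it satisfies $C_0w^\nu>c_0\epsilon$, so $\operatorname{vol}(E_Q)<\tau$. Thus $\theta$ lies in $\mathcal T_Q$, and the $\mathbb R^J$-section of $\mathcal T_Q$ through $\theta$ has volume below $\tau$. By Fubini's theorem, this has probability at most $\tau$.

Whether a cube is bad depends only on $f$ and $\epsilon$. By (3), there are $O(w^{2\nu}/\epsilon^2)$ bad cubes of side $w$. Hence $\mathbb E\mathcal B_\epsilon=\widetilde O(\epsilon_*/\epsilon)$, and bad leaves contribute $\widetilde O(T\epsilon_*)$ to (5).

### B.3 Three bounds on the number of splits

Fix $\epsilon$, $w$ and $I$. Write $d=|I|$, $i=\operatorname{rank}A_I$, $m=d-i$ and $J=J(I)$. Let $M$ be the expected number of split cubes of this side and type, counted only when the phase is sound.

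Condition on the coordinates of $\theta$ outside $J$, and absorb their contribution and $f$ into $F$. We apply Lemma 2 with $x(z)=(Az)_J$ and with a large constant multiple of $\epsilon$ as the tolerance. The map $z_I\mapsto x(z)$ has rank $i$, so the images of only $O(w^{-m})$ cubes of type $I$ meet any one cell $U$. Lemma 2(1) gives
$$M\lesssim w^{-m}(1+\sqrt\epsilon/w)^i.\tag{a}$$
For $i=0$, this simply counts all cubes of type $I$.

Now let $\epsilon<\epsilon_0$ and $i\ge1$. By (4) and Lemma 3, every $\eta\in E_Q$ has $|\eta|\lesssim(\epsilon+D_1(Q))/w$. A split cube therefore satisfies
$$\tau\lesssim\big((\epsilon+D_1(Q))/w\big)^i.\tag{7}$$
Write $M=M_{\rm curved}+M_{\rm flat}$, according to whether $D_1(Q)>\epsilon$ or not.

**Curved cubes.** By (6) and Lemma 3, the $\mathbb R^J$-sections of $\mathcal T_Q$ have diameter $O(D_1(Q)/w)$. Hence
$$M_{\rm curved}\lesssim\sum_{Q:\ D_1(Q)>\epsilon,\ (7)\text{ holds}}(D_1(Q)/w)^i.\tag{b}$$

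**Flat cubes.** Here $E_Q\subseteq[-a,a]^J$ for some $a\asymp\min(1,\epsilon/w)$. Take $z_Q\in Q\cap S_\epsilon$. Every $\eta\in E_Q$ satisfies $\langle\eta,A(z-z_Q)\rangle\le8\Delta(z)+O(\epsilon)$ for all $z$. So $z_Q$ is $O(\epsilon)$-optimal for $\theta+\eta/8$.

If $Q$ is split and $U$ is the cell containing $x(z_Q)$, it follows that
$$\theta_J\in\Theta_U,\qquad\operatorname{vol}\big(\Theta_U\cap(\theta_J+[-a,a]^i)\big)\ge8^{-i}\tau.$$
Cover $[-1,1]^i$ by $O(a^{-i})$ cubes $B$ of side $a$, and let $3B$ be the concentric triple of $B$. Markov's inequality and Lemma 2(2) give
$$M_{\rm flat}\lesssim\frac{w^{-m}}\tau\sum_B\sum_U\operatorname{vol}(\Theta_U\cap3B)^2\lesssim\frac{w^{-m}}{\tau}\Big(\frac\epsilon w\Big)^i=\frac{\epsilon}{\epsilon_*}\,w^{-m}\,\Pi,\tag{c}$$
where $\Pi=w^{2\nu-i}\epsilon^{i-2}$. As a power of $w$, $\Pi$ is largest at an endpoint of any interval. We record that
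$$\Pi\asymp\epsilon^{i(1-1/\nu)}\ \text{ at }w\asymp\epsilon^{1/\nu},\qquad\Pi=\epsilon^{\nu+i/2-2}\ \text{ at }w=\sqrt\epsilon.\tag{8}$$

### B.4 Completing the proof

The number of leaves is at most one plus $2^q$ times the number of splits. Since $T\epsilon_*=T^{\alpha(\kappa)}$, it suffices by (5) to prove
$$M=\widetilde O(N),\qquad N:=T\epsilon\epsilon_*=(\epsilon/\epsilon_*)\,\epsilon_*^{-\kappa}.$$
We use $\epsilon^{-\kappa}\le\epsilon_*^{-\kappa}\le N$, $\ i\le r$ and $m\le q-r$ throughout.

**Early phases: $\epsilon\ge\epsilon_0$.** Put $\beta=\min(1/\nu,1/2)$. By (a) and $r\le i+q-d$,
$$M/\epsilon\lesssim\epsilon_0^{-1-d/\nu+i\beta}=T\epsilon_0^{1+(q-d)/\nu+i\beta}\le T\epsilon_0^{1+r\beta}.$$
This is at most $T\epsilon_*$ provided that $(1+r\beta)(2+\kappa)\ge2+q/\nu$.

- For $\nu\ge1$, the inequality follows from $2+\kappa\ge(2\nu+q)/(\nu+r/2)$ and $\nu\beta\ge1/2$.
- For $\nu<1$, it follows from $\beta=1/2$ and $\kappa\ge q/\nu-r$.

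Assume henceforth that $\epsilon<\epsilon_0$. If $i=0$, then (a) gives $M\lesssim\epsilon^{-m/\nu}\le\epsilon^{-\kappa}$. So assume also that $i\ge1$.

**The case $\nu\ge3/2$.** Here $\kappa\ge m/(\nu+i/2)$.

If a flat cube is split, then (7) and $\epsilon\lesssim w^\nu$ give
$$\epsilon_*\lesssim\epsilon^{i-1}w^{2\nu-i}\lesssim w^{\nu+i(\nu-1)}\le w^{\nu+i/2}.$$
Hence $w^{-m}\lesssim\epsilon_*^{-\kappa}$. For $w\ge\sqrt\epsilon$, (a) now gives $M_{\rm flat}\lesssim N$. For $w<\sqrt\epsilon$, (8) gives $\Pi\lesssim1$, and (c) gives the same conclusion.

For curved cubes, put $\chi_Q=D_1(Q)/w^2$. Lemma 1 with $j=1$, $P=2d$ and $\sigma=3/2$ gives $\sum_Q\chi_Q^{2d}=\widetilde O(w^{-d})$. There are $O(w^{-d})$ cubes of type $I$, so the same bound holds for $\sum_Q\chi_Q^i$ and $\sum_Q\chi_Q^d$.

Define $w_0$ by $w_0^{2\nu+i}=\epsilon\epsilon_*$. Then $w_0^{-m}\le\epsilon_*^{-\kappa}$, and (7) reads $\chi_Q^i\gtrsim(w_0/w)^{2\nu+i}$.

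- If $w\ge w_0$, then (b) is at most a constant times $w^i\sum_Q\chi_Q^i=\widetilde O(w^{-m})=\widetilde O(w_0^{-m})$.
- If $w<w_0$, every cube in (b) has $\chi_Q\gtrsim w_0/w$. So (b) is at most a constant times $w^i(w/w_0)^m\sum_Q\chi_Q^d=\widetilde O(w_0^{-m})$.

In both cases $M_{\rm curved}=\widetilde O(N)$.

**The case $\nu<3/2$.** Put $\sigma=\min(\nu,1)$ and $\gamma=1/\sigma-1$, so that $\kappa\ge m/\nu+i\gamma$. If $w\ge\sqrt\epsilon$, then (a) suffices. Let $w<\sqrt\epsilon$.

Whenever $d\ge2\sigma$, Lemma 1 with $j=1$ and $P=d/\sigma$ gives $\sum_QD_1(Q)^P=\widetilde O(w^d)$. Thus
$$\sum_{Q:\,D_1(Q)>\epsilon}(D_1(Q)/w)^d=\widetilde O(\epsilon^{-d\gamma}).$$
Hölder's inequality in (b) then yields $M_{\rm curved}=\widetilde O(w^{-m}\epsilon^{-i\gamma})=\widetilde O(N)$.

Suppose that $i\ge2\sigma$, so that this bound applies. If $\nu\le1$, then $\Pi$ is nonincreasing in $w$. If $\nu>1$, both values in (8) are $O(1)$. Either way $\Pi\lesssim\epsilon^{-i\gamma}$, and (c) gives $M_{\rm flat}\lesssim N$.

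It remains to treat $i=1$ with $1/2<\nu<3/2$. Put $w_1=\epsilon^{3/(4\nu)}$. We claim that
$$\sqrt\epsilon\,w_1^{-d}\le\epsilon^{-\kappa}.$$
For $d=1$ this is part of the definition of $\kappa_r$. For $d=m+1\ge2$, it holds because $3d/(4\nu)-1/2\le m/\nu+(1/\nu-1)/2\le\kappa$. Hence (a) settles $w\ge w_1$.

For $w<w_1$, consider $w^{-m}\Pi=w^{2\nu-d}/\epsilon$. Its endpoint values are of order $\epsilon^{1-d/\nu}$ and $\sqrt\epsilon\,w_1^{-d}$, and both are at most $\epsilon^{-\kappa}$. So (c) gives $M_{\rm flat}\lesssim N$.

Curved cubes with $d\ge2$ were handled above. If $d=1$, apply Lemma 1 with $j=1$, $P=2$ and exponent $\nu$. This bounds (b) by
$$\frac{1}{\epsilon w}\sum_QD_1(Q)^2\lesssim\frac{w^{2\nu-1}}{\epsilon}\lesssim\epsilon^{-\kappa}.\qquad\square$$

## Appendix C Proof of Theorem 2

### C.1 The background function

Fix $I$, and define $d,i,m$ as in Appendix B.3. Write $z_I-\frac12\mathbf 1=(u,v)$ in orthonormal coordinates, with $u\in\mathbb R^i$ in the row space of $A_I$ and $v\in\mathbb R^m$ in its kernel. On $\mathcal Z$, put
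$$f_0(z)=-c|u|^2-c\sum_{j\notin I}z_j.$$
For a small constant $c>0$, this has an extension of norm at most $R_f/2$.

Let $\mathcal E$ be the event that $|\theta|$ is below a sufficiently small constant. It has constant probability. On $\mathcal E$, the gap function under $(\theta,f_0)$ is
$$\Delta_0(z)=c|u-\mu|^2+\sum_{j\notin I}b_jz_j,$$
where $\mu=A_I^\top\theta/(2c)$ satisfies $|\mu|\le1/8$, and $b_j\in[c/2,3c/2]$.

### C.2 Hidden bumps

We adapt the bump construction of Scarlett et al. (2017) and Cai & Scarlett (2021). Fix a smooth $\psi:\mathbb R^q\to[0,1]$ that equals one on the unit ball and vanishes outside radius two. For small $H,w>0$, the bump centered at $\zeta$ is $H\psi((z-\zeta)/w)$. Put $L=\max\{w,\sqrt{H/c}/8\}$.

Take a grid of spacing $20L$ in $\mathbb R^i$, and keep its $O(L^{-i})$ points $\mu_l$ of norm at most $1/4$. The events $\mathcal E_l=\mathcal E\cap\{|\mu-\mu_l|\le L\}$ are disjoint. Averaging over translations of the grid shows that some translation has $\sum_l\mathbb P(\mathcal E_l)\gtrsim1$.

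For each $l$, choose $N_0$ centers, separated by $5w$, in the set
$$\{|u-\mu_l|\le L-w,\quad|v|\le1/8,\quad0\le z_j\le H/(12cq)\text{ for }j\notin I\}.$$
We can take
$$N_0\gtrsim(L/w)^i\,w^{-m}\,(1+H/w)^{q-d}.$$
Let $f$ be $f_0$ plus one bump from each group, chosen uniformly and independently of each other and of $\theta$.

The bumps have disjoint supports. Their sum therefore has Sobolev norm $O(L^{-i/2}Hw^{q/2-j})$ at each integer order $j\le\lceil s\rceil$. By interpolation, its RKHS norm is $O(L^{-i/2}Hw^{-\nu})$. We require
$$H^2\le c'w^{2\nu}L^i,\qquad N_0\ge4,\qquad TH^2\le R^2N_0/4,\tag{9}$$
where $c'$ is small enough that $\|f\|_{\mathcal H_k}\le R_f$.

Fix $\theta\in\mathcal E_l$. Each bump of group $l$ has full height at some point of $\mathcal Z$ with $\Delta_0\le H/4$. If $L>w$, its center is such a point. If $L=w$, move the $u$-coordinate of its center to $\mu$. On the supports of all other groups, $|u-\mu|\ge17L$, so $\Delta_0\ge H$. Every action outside the chosen bump of group $l$ therefore has gap at least $3H/4$.

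Condition on $\theta$ and on the bumps of the other groups. Let $\mathbb P_j$ be the law of the history when group $l$ uses bump $j$, and let $\mathbb P_0$ be the law with no bump in that group. Let $T_j$ count the plays in the support of bump $j$. Then $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le H^2\mathbb E_0T_j/(2R^2)$. Pinsker's and Jensen's inequalities give
$$\frac1{N_0}\sum_j\mathbb E_jT_j\le\frac T{N_0}+T\sqrt{\frac{TH^2}{4R^2N_0}}\le\frac T2.$$
Averaging over $f$ and $\theta$ shows that $\mathfrak R_T(A)\gtrsim TH$ whenever (9) holds.

Each choice below satisfies the first condition in (9), with a large enough constant in $w$. Each gives $N_0\gtrsim H^{-\kappa}$.

| Set $I$ | Order of $w$ | $\kappa$ |
|---|---|---|
| arbitrary | $H^{1/(\nu+i/2)}$ | $m/(\nu+i/2)$ |
| the $q-r$ zero columns in part 2 | $H^{1/\nu}$ | $\max\{(q-r)/\nu,\ q/\nu-r\}$ |
| one nonzero column | $H^{3/(4\nu)}$ | $3/(4\nu)-1/2$ |

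If $\kappa>0$, take $H$ to be a small constant times $T^{-1/(2+\kappa)}$. Then (9) holds for large $T$, and $\mathfrak R_T(A)\gtrsim T^{\alpha(\kappa)}$.

### C.3 The case $\kappa=0$

In either part of the theorem, $\kappa=0$ forces $A$ to be injective. We use the two-point argument for quadratics (see Shamir, 2013).

Take $I=\{1\}$ and $f=f_0+\rho_0+2c\rho_1u$, with $(\rho_0,\rho_1)$ uniform on a small square around the origin. For $\theta\in\mathcal E$,
$$h(z)=\lambda-c(u-\mu')^2-\sum_{j\ne1}b_jz_j,$$
where $\mu'=\mu+\rho_1$, and $\lambda-\rho_0-c\mu'^2$ depends only on $\theta$. Given $\theta$, the pair $(\lambda,\mu')$ thus has density bounded below on a rectangle of constant size.

Let $\delta=T^{-1/4}$, and compare $\mu'$ with $\mu'+\delta$ at the same $\lambda$. The mean rewards differ by $c\delta(2(u-\mu')-\delta)$. The divergence between the two laws is therefore $O(\delta^2\,\mathrm{Reg}_T(\mu')+T\delta^4)$. Either $\mathrm{Reg}_T(\mu')\ge\sqrt T$, or this divergence is $O(1)$.

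In the second case, apply the Bretagnolle–Huber inequality $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$ to the event that at least half the plays have $u\ge\mu'+\delta/2$. In both cases,
$$\mathrm{Reg}_T(\mu')+\mathrm{Reg}_T(\mu'+\delta)\gtrsim T\delta^2=\sqrt T.$$
Integrating over the rectangle and over $\mathcal E$ gives $\mathfrak R_T(A)\gtrsim\sqrt T$. □
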